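# Exact Planning and Learning in Time Polylogarithmic in the Horizon under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming solves a tabular discounted MDP in time polynomial in $\log H$, where $H=1/(1-\gamma)$ is the effective horizon. For large MDPs under *linear Bellman completeness*, the known algorithms take time polynomial in $H$ itself. We close this exponential gap. With $d$ features, our planner reads the transition model at no more than $d$ state-action pairs and returns an exactly optimal policy. It runs in time polynomial in $d$, $\log H$ and the bit length of the data. There may be infinitely many states and exponentially many actions. The planner also finds Blackwell-optimal policies in polynomial time.

In an unknown deterministic system, we obtain a learner that acts optimally after $d(d+1)/2$ steps, whatever the horizon. This is tight up to a constant. Our approach is to back up directions from the null space of the data until the Bellman operator is known exactly wherever it matters. We then turn this operator into a separation oracle for the polytope of discounted feature sums.

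## 1 Introduction

Long horizons and large state spaces are two basic obstacles in Reinforcement Learning (RL), and each has a classical remedy. If the states can be listed, linear programming finds an optimal policy in time polynomial in the size of the model and in $\log H$ (Littman et al., 1995). Value iteration needs on the order of $H$ rounds, so it is only pseudo-polynomial. If the states cannot be listed, one represents value functions by $d$ features and aims for a cost that scales with $d$.

Combining the two remedies is the goal of approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003). Features reduce the number of variables to $d$, but a constraint remains for every state-action pair. Existing ways of handling these constraints need extra structure or advice.

The difficulty persists under *linear Bellman completeness*, the condition that backups of linear functions are linear (Zanette et al., 2020). Efficient algorithms for this setting are now known (Golowich and Moitra, 2024; Wu et al., 2025; Mhammedi et al., 2026; Fan, 2026). All of them spend time and interaction polynomial in $H$. To our knowledge, the following question has remained open even with exact access to the model:

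> *Can a linear Bellman complete MDP be solved in time polynomial in $d$ and $\log H$?*

In this work, we answer it affirmatively. Our planner makes at most $d$ local queries and returns a policy that is exactly optimal at every reachable state. For deterministic systems, the queries can be replaced by $d(d+1)/2$ steps along one trajectory. We also show that a polynomial dependence on $H$ returns if completeness is weakened to realizability, or if transitions or rewards are observed only through samples.

The starting point is an idea of Wu et al. (2025). When regression targets carry no noise, backups are exact on the span of the data. Exploration can then be driven by the null space alone, and the span grows at most $d$ times. Exponentially large parameters do no harm. Wu et al. apply this idea to each of $H$ layers. We observe that with a stationary operator, the backups of the null space stabilize after $d$ rounds, so a local test certifies the entire future. Exact backups also allow the exponentially fine precision that the ellipsoid method needs. The remaining step is to find a convex program that this method can solve. We show that every candidate vector of discounted features is either realized by a mixture of greedy rules or refuted by a single backup.

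## 2 Related Works

**Efficient RL under Linear Bellman Completeness.** Golowich and Moitra (2024) handle a constant number of actions. Wu et al. (2025) and Mhammedi et al. (2026) handle deterministic transitions, and Fan (2026) handles stochastic transitions with bounded coefficients. These algorithms tolerate sampling noise, which rules out guarantees like ours (Theorem 4). Span arguments for deterministic systems go back to Wen and Van Roy (2017) and Du et al. (2020).

**Horizon-Free RL.** A line of work prompted by Jiang and Agarwal (2018) bounds the number of *episodes* almost independently of $H$, including for linear MDPs (Zhang et al., 2024). An episode has $H$ steps, so time and interaction remain at least linear in $H$. We count individual steps and bit operations.

**Borrowed Techniques.** Golowich and Moitra (2024) observed that greedy policies act linearly on features, and Lemma 1 is a version of this fact. Growing a core set through local queries appears in Yin et al. (2022). Discounted feature sums are standard (Abbeel and Ng, 2004). Our stabilizing chain of subspaces resembles the equivalence test of Tzeng (1992) for probabilistic automata.

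The inner loop of our separation oracle is the "ellipsoid against hope" (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). Daskalakis et al. (2025) use a related alternative between a fixed point and a cut in games. Reaching Blackwell optimality through root separation follows the tabular argument of Grand-Clément and Petrik (2023).

## 3 Preliminaries

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, finitely supported transitions $P(\cdot\mid s,a)$, rewards $r(s,a)$ and a start state $s_0$. The discount factor is $\gamma=1-1/H$ for an integer $H\ge2$. For a general rational $\gamma$, replace $\log H$ below by its encoding length. Policies may use the history and private randomness. The value functions $Q^\pi$, $Q^\star$ and $V^\star$ are defined as usual. A state is *reachable* if some policy visits it from $s_0$ with positive probability.

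We are given a bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb Q^d$, whose bound need not be known. Let $\Phi$ be its range and let $V_\theta(s)=\max_a\langle\theta,\phi(s,a)\rangle$.

**Definition 1 (Linear Bellman Completeness).** For every $\theta\in\mathbb R^d$ there is a vector $\mathcal T\theta$ such that
$$\langle\mathcal T\theta,\phi(s,a)\rangle=\mathbb E_{s'\sim P(\cdot\mid s,a)}V_\theta(s')\qquad\text{for all }(s,a).$$
In addition, $r(s,a)=\langle\omega,\phi(s,a)\rangle$ for an unknown $\omega$.

We assume Definition 1 unless stated otherwise. We impose no norm bound on $\omega$ or $\mathcal T$.

**Assumption 1 (Argmax oracle).** Given a state $s$ already seen and a rational $\theta$, an oracle returns an action maximizing $\langle\theta,\phi(s,a)\rangle$, together with its feature vector.

A *model query* at $(s,a)$, for a state $s$ already seen, returns $r(s,a)$ and the list of successors with their probabilities.

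**Assumption 2 (Bit length).** We know an integer $L$ with the following property. At every state within $2d^2$ steps of $s_0$, each action, feature vector and answer to a model query is encoded in at most $L$ bits.

Among the feature vectors at $s$ that maximize $\langle\theta,\cdot\rangle$, let $\psi_\theta(s)$ be the lexicographically largest. Let $\pi_\theta(s)$ be an action with this feature vector. One oracle call computes both (Lemma 6). We call $\pi_\theta$ a *greedy rule*.

### 3.1 Examples

Tabular MDPs satisfy Definition 1 with one-hot features. The next two examples are deterministic and typically have infinitely many reachable states.

**Example 1 (Populations).** Fix a tabular MDP with kernel $p$. A state is a distribution $\mu$ over its states, and an action $\alpha$ assigns an action to each of them. Put $\phi(\mu,\alpha)_{ij}=\mu(i)\mathbf 1\{\alpha(i)=j\}$, and let the next state be $\mu'=\sum_{ij}\phi_{ij}\,p(\cdot\mid i,j)$. Then $V_\theta(\mu')=\sum_i\mu'(i)\max_j\theta_{ij}$ is linear in $\phi$. The deterministic case is therefore at least as hard as solving stochastic tabular MDPs.

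**Example 2 (Combinatorial control).** Let $y'=Ay+Bu$, where $A$ is stable and $u$ ranges over the matchings of a graph. On the reachable states, $\phi=(y,u,1)$ satisfies Definition 1 for any linear reward. The convex hull of the features can have exponentially many vertices.

### 3.2 Prior Approaches to Planning with Features

**Value iteration and rollouts.** Planners with local access, such as those of Yin et al. (2022) and Weisz et al. (2022), simulate on the order of $H$ steps per rollout. The online algorithm of Ke et al. (2026) for deterministic dynamics is also polynomial in $H$.

**Policy iteration.** When $\gamma$ is part of the input, it can take exponentially many iterations even on tabular MDPs (Hollanders et al., 2012).

**Reducing the constraints.** Constraint sampling needs a distribution tied to an optimal policy (de Farias and Van Roy, 2004). Core-set methods must be given a small set whose convex hull contains all features (Shariff and Szepesvári, 2020), which Example 2 rules out. Compact programs are known for factored models of small width (Guestrin et al., 2003) and for positive linear systems (Rantzer, 2022).

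**Separating the constraints.** One could search for a pair that violates $\langle\theta,\phi(s,a)\rangle\ge r(s,a)+\gamma\,\mathbb E V_\theta(s')$. With one action, dynamics $y'=Ay$ and $\theta=0$, this asks whether a linear recurrence sequence ever becomes positive. That question is NP-hard (see Ouaknine and Worrell, 2014).

In summary, we know of no earlier method that runs in time polynomial in $d$ and $\log H$ under Definition 1 without further structure.

## 4 Algorithm

For a pair $z=(s,a)$ and a policy $\pi$ followed after $z$, define
$$x^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb E\,\phi(s_t,a_t),\qquad X(z)=\{x^\pi(z):\pi\text{ is a policy}\},$$
where the term $t=0$ is $\phi(z)$. Then $Q^\star(z)=\sup_{x\in X(z)}\langle\omega,x\rangle$. For a set of vectors $\Xi$, we write $\pm\Xi$ for these vectors together with their negatives.

**Algorithm 1: Null Space Planning**

1. Set $Z\leftarrow\emptyset$.
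2. Let $R=\operatorname{span}\{\phi(z):z\in Z\}$ and let $\Xi$ be a basis of $R^\perp$. Let the *frontier* $F$ consist of $s_0$ and all successors of pairs in $Z$.
3. If $V_\xi(s)\ne0$ for some $s\in F$ and $\xi\in\pm\Xi$, query the pair $(s,\pi_\xi(s))$, add it to $Z$, and go to line 2.
4. For each $z\in Z$, compute $q_z=\max_{x\in X(z)}\langle\omega,x\rangle$ by the ellipsoid method, using the separation oracle of Section 6.
5. Solve the linear system $\langle\hat\theta,\phi(z)\rangle=q_z$ for $z\in Z$, and return $\hat\theta$.

Lines 2 and 3 use null-space directions to find features outside the span of the data. Line 4 needs $\omega$ only on $R$, where the observed rewards determine it.

An online learner cannot return to a frontier state. It must work out whether an unexplored direction can be reached from its current position, and then walk there. For deterministic dynamics, backing up the null space does both.

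**Algorithm 2: Null Space Exploration on One Trajectory**

1. Start at $s=s_0$ with an empty list of triples $(b_i,r_i,s_i')$.
2. Let $k$ be the length of the list and $W=\operatorname{span}\{b_1,\dots,b_k\}$. Define $\hat{\mathcal T}\theta\in W$ by $\langle\hat{\mathcal T}\theta,b_i\rangle=V_\theta(s_i')$ for all $i$.
3. Let $\Xi_0$ be a basis of $W^\perp$. For $j=0,\dots,k-1$, extend $\Xi_j$ by vectors from $\hat{\mathcal T}(\pm\Xi_j)$ to a basis $\Xi_{j+1}$ of the span of both sets.
4. If $V_\xi(s)=0$ for all $\xi\in\pm\Xi_k$, go to line 6.
5. Take the least $j$ such that $V_\xi(s)\neq0$ for some $\xi\in\pm\Xi_j$. Play $a=\pi_\xi(s)$ and observe $r$ and $s'$. If $j=0$, append $(\phi(s,a),r,s')$ to the list. Set $s\leftarrow s'$ and go to line 2.
6. Run Algorithm 1 from $s$, answering its queries by interpolation from the list (Appendix C.4). Act greedily for the returned $\hat\theta$ from then on.

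Wu et al. (2025) put a Gaussian vector in the null space and give different layers exponentially different scales. Here a signed basis replaces the Gaussian vector, and the index $j$ replaces the scale.

## 5 Analysis

This section states the guarantees. Appendix B gives an overview of the proofs, and Appendix C gives them in full. Running times count bit operations and oracle calls.

### 5.1 Planning with an Exact Local Model

**Theorem 1 (Planning).** *Under Assumptions 1 and 2, Algorithm 1 makes at most $d$ model queries and runs in time $\operatorname{poly}(d,L,\log H)$. Its output satisfies $V_{\hat\theta}(s_0)=V^\star(s_0)$, and at every reachable state $s$,*
$$\arg\max_a\langle\hat\theta,\phi(s,a)\rangle=\arg\max_aQ^\star(s,a).$$

The algorithm is deterministic and never looks more than $d$ steps from $s_0$. Its guarantee nevertheless covers states that are arbitrarily far away. Since only $\log H$ enters the running time, we can afford an exponentially long horizon, which gives the next result.

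**Theorem 2 (Blackwell optimality).** *Under Assumptions 1 and 2, there is an integer $H_0=2^{\operatorname{poly}(d,L)}$, depending only on $d$ and $L$, with the following property. Run Algorithm 1 with $H=H_0$, which takes time $\operatorname{poly}(d,L)$. From every reachable state, any policy that is greedy for $\hat\theta$ is optimal for all discount factors in $[1-1/H_0,1)$. It also maximizes the long-run average reward $\liminf_T\frac1T\sum_{t<T}\mathbb E\,r_t$.*

### 5.2 Learning an Unknown Deterministic System

**Theorem 3 (Learning).** *Suppose transitions and rewards are deterministic, and Assumptions 1 and 2 hold.*

1. *Algorithm 2 reaches line 6 within $d(d+1)/2$ steps, and every later action is optimal. It uses $\operatorname{poly}(d,L,\log H)$ time in total, plus one oracle call per later step.*
2. *For every even $d\ge4$ and every randomized learner, there is such a system in which the expected time of the last suboptimal action is at least $d(d-2)/16$.*

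The learner needs no resets. Its exploration ignores both the rewards and $\gamma$, so Theorem 2 applies to it as well. For comparison, the episodic span argument of Wu et al. (2025) allows $dH$ exploratory episodes of $H$ steps each.

### 5.3 Extensions

Approximate linear programming is usually stated with features of states alone. Theorem 1 covers the corresponding notion of completeness, in which rewards need not be linear.

**Corollary 1 (State features).** *In place of Definition 1, suppose that $r\in[0,1]$ and that $\chi:\mathcal S\to\mathbb Q^d$ is bounded. Suppose the linear functions of $\chi$ are closed under $V\mapsto\max_a\{r+\gamma PV\}$. Let $L$ bound the encodings of $\chi$ and of model queries within $d+3$ steps of $s_0$. Then a one-step lookahead policy that is optimal at all reachable states can be computed in time $\operatorname{poly}(d,|\mathcal A|,L,\log H)$.*

**Corollary 2 (Sampling access).** *Suppose all transition probabilities are multiples of $1/q$ for a known integer $q$. Suppose a query returns the exact reward and one sampled successor. Then the output guarantee of Theorem 1 holds with probability at least $1-\delta$, using $O(dq^2\log(2dq/\delta))$ queries.*

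### 5.4 Necessity of the Assumptions

**Theorem 4 (Lower bounds).** *In each setting below, there are two MDPs with $d=2$ and two actions. On one of them, any planner within the stated budget picks a first action that loses at least $H/2$ in value, with probability at least $1/3$.*

1. *Queries are exact and dynamics are deterministic. The rewards and all $Q^\pi$ are linear, but completeness is not assumed. The budget is $\lfloor H/2\rfloor$ queries.*
2. *Definition 1 holds and rewards are exact, but successors are sampled. The budget is $H/3$ queries.*
3. *Definition 1 holds and dynamics are deterministic, but rewards are sampled. The budget is $H^{2/3}/2$ queries.*

Discounting also matters. With a finite horizon written in binary, computing an optimal policy is EXPTIME-complete already for tabular MDPs (Balaji et al., 2019).

## 6 Inside the Planner: A Separation Oracle for Algorithm 1

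It remains to implement line 4. The construction rests on the following fact.

**Lemma 1 (Greedy rules act linearly).**

1. *For every $\theta$, there is a linear map $N_\theta$ on $\operatorname{span}\Phi$ with $N_\theta\phi(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}\psi_\theta(s')$. It satisfies $\langle\theta,N_\theta x\rangle=\langle\mathcal T\theta,x\rangle$ on $\operatorname{span}\Phi$.*
2. *Let $\pi$ draw an index $j\sim\lambda$ afresh at every step and play $\pi_{\theta_j}$. Put $N=\sum_j\lambda_jN_{\theta_j}$. Then $I-\gamma N$ is invertible on $\operatorname{span}\Phi$ for every $\gamma\in[0,1)$, and $x^\pi(z)=(I-\gamma N)^{-1}\phi(z)$.*

The planner can evaluate $N_\theta$ on $R$, because it knows the successors of the pairs in $Z$. Fix a pair $z$ with $b=\phi(z)\in R$. For a candidate $x\in R$, define the residual
$$v_\theta=b+\gamma N_\theta x-x.$$
If $x\in X(z)$, then $\langle\theta,v_\theta\rangle\ge0$ for every $\theta$. Searching for a violation looks hard: $x$ is a signed combination of features, so $\theta\mapsto\langle\theta,v_\theta\rangle$ need not be convex. However, we do not have to minimize this function. It suffices to find either one negative value or residuals that average to zero.

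**Algorithm 3: Separation for $X(z)$**

1. If $x\notin R$, return the projection of $x$ onto $R^\perp$ as a separating vector.
2. Run the ellipsoid method (Lemma 7, with objective zero) in $\theta$-space. Handle each of its queries $\theta$ as follows.
   - If $\langle\theta,v_\theta\rangle<0$, stop and return the inequality $\langle\theta,\,b+\gamma N_\theta y-y\rangle\ge0$ in the variable $y\in R$.
   - If $v_\theta=0$, go to line 3.
   - Otherwise, answer that $\theta$ violates the constraint $\langle\,\cdot\,,v_\theta\rangle\le-1$.
3. Find a distribution $\lambda$ on the queried points with $\sum_j\lambda_jv_{\theta_j}=0$. Report that $x\in X(z)$.

**Theorem 5 (Separation).** *After lines 1–3 of Algorithm 1, Algorithm 3 is a separation oracle for $X(z)$. It runs in time polynomial in $d$, $L$, $\log H$ and the encoding length of $x$. When $x\in X(z)$, it finds a stationary mixture $\pi$ of at most $d+1$ greedy rules with $x^\pi(z)=x$.*

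## 7 Conclusion

With an exact local model, linear Bellman completeness restores the dependence on $\log H$ that linear programming gives for tabular MDPs. Null-space directions identify the Bellman operator from $d$ queries, and the operator yields a separation oracle. Our results rely on exact completeness and exact rational data. We have not treated inherent Bellman error, or action sets whose features are not polyhedral. Both remain open.

## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $\psi_\theta(s)$, $\pi_\theta(s)$ | Greedy feature and action, with lexicographic tie-breaking |
| $N_\theta$ | Map from a feature to the expected next feature under $\pi_\theta$ |
| $Z$, $R$, $F$ | Queried pairs, their span and the frontier in Algorithm 1 |
| $X(z)$ | Discounted feature sums attainable from $z$ |
| $W$, $\Xi_j$ | Span of the data and backed-up null-space bases in Algorithm 2 |

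## Appendix B: Proof Overview

**Span argument.** Each query enlarges $R$, so there are at most $d$ queries. When they stop, all features at the frontier lie in $R$.

**From the frontier to all states.** Suppose a nonnegative function has a linear backup and vanishes on the frontier. We show that it vanishes at every reachable state. Applied to $V_\xi+V_{-\xi}$ for $\xi\perp R$, this shows that the null space never affects the choice of action. It is therefore enough to know $Q^\star$ on $Z$.

**Optimization.** Each $X(z)$ is a polytope whose vertices have polynomial bit length. Algorithm 3 either finds a valid cut or proves a linear system infeasible. In the second case, Farkas' lemma supplies the weights of a policy that realizes the candidate.

**One trajectory.** A feature is orthogonal to $\Xi_j$ exactly when no path of at most $j$ further steps leaves the span of the data. The chain $\Xi_j$ stabilizes after $\dim W$ rounds. So if the learner can ever leave $W$, it can do so in $\dim W+1$ steps.

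## Appendix C: Full Proofs

We repeatedly use one observation. For a state $s$ and a vector $\xi$,
$$V_\xi(s)=V_{-\xi}(s)=0\iff\langle\xi,\phi(s,a)\rangle=0\text{ for all }a.\tag{1}$$
We also use that a finite-dimensional space of functions is closed under pointwise limits.

### C.1 Greedy Rules and the Frontier

**Proof of Lemma 1.** For part 1, we must show that any finite relation $\sum_ic_i\phi(z_i)=0$ implies $\sum_ic_i\,\mathbb E_{s'\sim P(\cdot\mid z_i)}\psi_\theta(s')=0$. By Definition 1,
$$f(u):=\sum_ic_i\,\mathbb E_{s'\sim P(\cdot\mid z_i)}V_u(s')=\Big\langle\mathcal Tu,\sum_ic_i\phi(z_i)\Big\rangle=0\quad\text{for all }u.$$
Only finitely many successors and actions are involved. Take $u_0=\theta+(\eta,\eta^2,\dots,\eta^d)$ with $\eta>0$ small. At each of these successors, $\psi_\theta(s')$ is the unique feature vector maximizing $\langle u,\cdot\rangle$ for all $u$ near $u_0$. So near $u_0$, the function $f$ is linear with gradient $\sum_ic_i\,\mathbb E\,\psi_\theta(s')$, which must be zero. Hence $N_\theta$ is well defined. The identity $\langle\theta,N_\theta x\rangle=\langle\mathcal T\theta,x\rangle$ holds on $\Phi$ and extends by linearity.

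For part 2, the expected feature at time $t$ is $N^t\phi(z)$. Since $N$ maps the bounded set $\operatorname{conv}\Phi$ into itself, its powers are bounded on $\operatorname{span}\Phi$. Thus $\sum_t\gamma^tN^t$ converges to the inverse of $I-\gamma N$. ∎

**Lemma 2 (Span argument).** *Lines 1–3 of Algorithm 1 make at most $d$ queries and take time $\operatorname{poly}(d,L)$. When they end, $\phi(s,a)\in R$ for all $s\in F$ and all $a$. For every $\theta$, the map $N_\theta$ sends $R$ into $R$, and its matrix in the basis $\{\phi(z)\}_{z\in Z}$ has encoding length $\operatorname{poly}(d,L)$.*

**Proof.** A pair added in line 3 has $\langle\xi,\phi\rangle\ne0$, so it raises $\dim R$ by one. Hence $|Z|\le d$ and $|F|\le dL+1$, and the frontier lies within $d$ steps of $s_0$. At termination, (1) puts all frontier features in $R$. For $z\in Z$, the vector $N_\theta\phi(z)$ is an average of at most $L$ frontier features, with weights of at most $L$ bits. This gives the last claim, with a bound independent of $\theta$. ∎

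From now on, $Z$, $R$ and $F$ denote their final values. Following Golowich and Moitra (2024), call $\Delta:\mathcal S\to\mathbb R$ *Bellman-linear* if $\mathbb E_{s'\sim P(\cdot\mid s,a)}\Delta(s')=\langle w,\phi(s,a)\rangle$ for some $w$ and all $(s,a)$.

**Lemma 3 (Propagation).** *A nonnegative Bellman-linear function that vanishes on $F$ vanishes at every reachable state. Moreover, $\phi(s,a)-\phi(s,a')\in R$ for every reachable $s$ and all $a,a'$.*

**Proof.** Call a pair $z$ *covered* if $c\,\phi(z)+y\in R$ for some $c>0$ and some nonnegative combination $y$ of vectors in $\Phi$. Let $z$ be covered and let $s'$ be a successor of $z$.

*Step 1.* Let $\Delta\ge0$ be Bellman-linear with vector $w$, and suppose it vanishes on $F$. Then $\langle w,\cdot\rangle$ is zero on the basis of $R$ and nonnegative on $\Phi$. From $c\langle w,\phi(z)\rangle+\langle w,y\rangle=0$ we get $\langle w,\phi(z)\rangle=0$. Hence $\Delta(s')=0$.

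*Step 2.* For $\xi\in R^\perp$, consider
$$V_\xi(s)+V_{-\xi}(s)=\max_a\langle\xi,\phi(s,a)\rangle-\min_a\langle\xi,\phi(s,a)\rangle.$$
This function is nonnegative, Bellman-linear and zero on $F$. By Step 1 it vanishes at $s'$. So all differences of features at $s'$ lie in $R$.

*Step 3.* By Lemma 2, $N_0(c\,\phi(z)+y)\in R$. This vector equals $cP(s'\mid z)\,\psi_0(s')$ plus a nonnegative combination of features. By Step 2, it stays in $R$ when $\psi_0(s')$ is replaced by any $\phi(s',a')$. So every pair at $s'$ is covered.

All pairs at $s_0$ are covered, so by induction all pairs at reachable states are covered. Steps 1 and 2 now prove both claims at every reachable state other than $s_0$. At $s_0$ they hold because $s_0\in F$. ∎

### C.2 The Polytope and Its Separation Oracle

**Lemma 4.** *We have $Q^\star=\langle\theta^\star,\phi\rangle$ for some $\theta^\star$. If $b=\phi(z)\in R$, then $X(z)$ is a polytope in $R$ whose vertices have encoding length $\operatorname{poly}(d,L,\log H)$. For every $y\in X(z)$ and every $\theta$,*
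$$\langle\theta,\,b+\gamma N_\theta y-y\rangle\ge0.\tag{2}$$

**Proof.** Fix $u\in\mathbb R^d$ and consider the reward $\langle u,\phi\rangle$. Its Bellman optimality operator is a contraction on bounded functions, and it maps $\langle\theta,\phi\rangle$ to $\langle u+\gamma\mathcal T\theta,\phi\rangle$. Its fixed point is therefore linear, say $\langle\theta(u),\phi\rangle$, and $\pi_{\theta(u)}$ is optimal for this reward. Taking $u=\omega$ gives $\theta^\star$.

Let $X'$ be the convex hull of the points $x^{\pi_\theta}(z)=(I-\gamma N_\theta)^{-1}b$. By Lemma 2, these points lie in $R$, are finite in number, and have encoding length $\operatorname{poly}(d,L,\log H)$. We have $X'\subseteq X(z)$, because a policy may randomize at the start. Conversely, for any policy $\pi$ and any $u$,
$$\langle u,x^\pi(z)\rangle\le\langle u,x^{\pi_{\theta(u)}}(z)\rangle\le\max_{x\in X'}\langle u,x\rangle.$$
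No hyperplane separates $x^\pi(z)$ from the polytope $X'$, so $X(z)=X'$.

Finally, let $y=x^\pi(z)$. Then
$$\langle\theta,y-b\rangle=\sum_{t\ge0}\gamma^{t+1}\mathbb E\langle\theta,\phi(s_{t+1},a_{t+1})\rangle\le\sum_{t\ge0}\gamma^{t+1}\mathbb E\,V_\theta(s_{t+1})=\gamma\langle\mathcal T\theta,y\rangle.$$
By Lemma 1, this is (2). ∎

**Proof of Theorem 5.** Line 1 is correct because $X(z)\subseteq R$. Suppose $x\in R$. By Lemma 2, all constraints $\langle\,\cdot\,,v_\theta\rangle\le-1$ have encoding length at most some polynomial $\ell$, uniformly in $\theta$. Line 2 runs Lemma 7 with this $\ell$. Every answer it gives is a valid answer of a separation oracle for the empty polyhedron. So line 2 ends in polynomial time.

If line 2 returns an inequality, then $X(z)$ satisfies it by (2), and $x$ violates it. Composing with the orthogonal projection onto $R$ gives a separating inequality on $\mathbb R^d$.

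Otherwise, we claim that line 3 succeeds. This is clear if some $v_\theta=0$. In the remaining case, the ellipsoid method ran to completion on queries $\theta_1,\dots,\theta_m$. Let
$$K=\{\theta:\langle\theta,v_{\theta_j}\rangle\le-1\text{ for }j=1,\dots,m\}.$$
Since $\langle\theta_j,v_{\theta_j}\rangle\ge0$, the answers were valid for $K$ as well as for the empty polyhedron. The method is deterministic, so its output is correct for both. Hence $K$ is empty.

By Farkas' lemma, there is a distribution $\lambda$ with $\sum_j\lambda_jv_{\theta_j}=0$. Linear programming finds a basic solution, which has at most $d+1$ nonzero weights. With $N=\sum_j\lambda_jN_{\theta_j}$, the equation reads $(I-\gamma N)x=b$. By part 2 of Lemma 1, $x=x^\pi(z)$ for the corresponding mixture $\pi$. ∎

### C.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Lemma 2 bounds the number of queries. By Lemma 4, Theorem 5 and Lemma 7, line 4 computes $q_z=Q^\star(z)$ exactly in time $\operatorname{poly}(d,L,\log H)$. Hence $\hat\theta-\theta^\star$ is orthogonal to $R$. The features at $s_0$ lie in $R$, so $V_{\hat\theta}(s_0)=V^\star(s_0)$. By Lemma 3, at every reachable state,
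$$\langle\hat\theta,\phi(s,a)-\phi(s,a')\rangle=Q^\star(s,a)-Q^\star(s,a').$$
The two sets of maximizers therefore agree. ∎

**Proof of Theorem 2.** *Choice of $H_0$.* For any $\theta$, any $s\in F$ and any $a$, define
$$g(\gamma)=Q_\gamma^{\pi_\theta}(s,\pi_\theta(s))-Q_\gamma^{\pi_\theta}(s,a)=\big\langle\omega,(I-\gamma N_\theta)^{-1}(\psi_\theta(s)-\phi(s,a))\big\rangle,$$
where the subscript indicates the discount factor. Apply Cramer's rule in the basis of $R$. It shows that $g$ is a ratio of polynomials of degree at most $d$, with coefficients of encoding length $\operatorname{poly}(d,L)$. By Lemma 1, the denominator has no zero on $[0,1)$.

Substitute $\gamma=1-u$ in the numerator and scale it to have integer coefficients. These are bounded by an integer $M=2^{\operatorname{poly}(d,L)}$ that depends only on $d$ and $L$. A nonzero polynomial of this kind has no root with $0<u\le1/(M+2)$. Indeed, after dividing by the lowest power of $u$, the constant term has absolute value at least one, and the other terms total at most $Mu/(1-u)<1$.

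Set $H_0=M+2$ and $\gamma_0=1-1/H_0$. Then each $g$ either vanishes identically or has no zero on $[\gamma_0,1)$.

*Discounted optimality.* Let $\theta_0$ be the parameter of $Q^\star_{\gamma_0}$ and let $\pi=\pi_{\theta_0}$. Fix $\gamma\in[\gamma_0,1)$. By Lemma 1, $Q_\gamma^\pi=\langle q,\phi\rangle$ for some $q$. Let $\mathcal A_0(s)$ be the set of actions maximizing $\langle\theta_0,\phi(s,a)\rangle$, and put
$$\Delta(s)=V_q(s)-\min_{a\in\mathcal A_0(s)}\langle q,\phi(s,a)\rangle=V_q(s)+\lim_{t\downarrow0}\frac{V_{\theta_0-tq}(s)-V_{\theta_0}(s)}t.$$
The first form shows that $\Delta\ge0$. The second shows that $\Delta$ is Bellman-linear, since transitions have finite support.

Now take $s\in F$ and $\theta=\theta_0$ in the definition of $g$. If $a\in\mathcal A_0(s)$, then $g(\gamma_0)=0$, so $g\equiv0$. Otherwise $g(\gamma_0)>0$, so $g(\gamma)>0$. Hence $\Delta=0$ on $F$, and by Lemma 3 it vanishes at all reachable states.

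At those states, every action in $\mathcal A_0(s)$ maximizes $Q^\pi_\gamma(s,\cdot)$. In particular $\pi$ is greedy for its own value function, so $Q^\pi_\gamma=Q^\star_\gamma$ there. By Theorem 1, the actions that are greedy for $\hat\theta$ are exactly those in $\mathcal A_0(s)$. They are therefore optimal for $\gamma$.

*Average reward.* On $[\gamma_0,1)$, the function $(1-\gamma)V_\gamma^\star(s)$ is bounded and rational. So it has a limit $\rho$ as $\gamma\uparrow1$. By Lemma 8, every policy has average reward at most $\rho$, and every policy that is greedy for $\hat\theta$ attains $\rho$. ∎

### C.4 Exploration in the Null Space: Proof of Theorem 3

Fix the list in Algorithm 2, of length $k$. Define $\Xi_{k+1}$ by the rule in line 3, and let $U_j=\Xi_j^\perp$. Then $W=U_0\supseteq U_1\supseteq\cdots\supseteq U_{k+1}$.

**Lemma 5.** *We have $U_{k+1}=U_k$. If $s'$ is the successor of $(s,a)$ and $j\le k$, then*
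$$\phi(s,a)\in U_{j+1}\iff\phi(s,a)\in U_j\ \text{ and }\ \phi(s',a')\in U_j\text{ for all }a'.\tag{3}$$

**Proof.** The set $\Xi_0$ has $d-k$ elements, so the chain grows at most $k$ times. Once a round adds nothing, no later round does. This proves the first claim.

The vectors $\hat{\mathcal T}\xi$ and $\mathcal T\xi$ have the same inner product with each $b_i$, and hence with all of $W$. So if $\phi(s,a)\in U_j$, then $\langle\hat{\mathcal T}\xi,\phi(s,a)\rangle=V_\xi(s')$. Such a feature lies in $U_{j+1}$ exactly when $V_\xi(s')=0$ for all $\xi\in\pm\Xi_j$. Now apply (1). ∎

**Proof of Theorem 3, part 1.** *Number of steps.* Suppose line 5 selects $j\ge1$. By minimality of $j$ and (1), the feature played lies in $U_{j-1}$ but not in $U_j$. By (3), some feature at the next state lies outside $U_{j-1}$. The list has not changed, so the next selected index is at most $j-1$.

Within $k+1$ steps the index is zero, and the feature played raises $\dim W$. When $k=d$, all $\Xi_j$ are empty and exploration stops. The total number of steps is at most $\sum_{k=0}^{d-1}(k+1)=d(d+1)/2$.

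*Simulating the planner.* Let $\bar s$ be the state at which line 6 is reached. All its features lie in $U_k=U_{k+1}$. By (3) and induction, so do all features at states reachable from $\bar s$. Each such pair $z$ therefore has $\phi(z)=\sum_ic_ib_i$, with coefficients that the learner can compute from $\phi(z)$. By linearity of the rewards and Lemma 1, its reward and its successor $s'$ satisfy
$$r(z)=\sum_ic_ir_i,\qquad\psi_\theta(s')=\sum_ic_i\,\psi_\theta(s_i').$$
Algorithm 1 uses a state only through the map $\theta\mapsto\psi_\theta(s)$. It uses a pair only through its feature, reward and successor. So it can be run from $\bar s$ without moving, with each pair represented by its feature. The states involved lie within $d(d+1)/2+d\le2d^2$ steps of $s_0$. By Theorem 1, all later actions are optimal.

*Running time.* Let $b_i^*\in W$ be the basis dual to the $b_i$. Then $\hat{\mathcal T}\xi=\big(\sum_ib_i^*\psi_\xi(s_i')^\top\big)\xi$, and this matrix has encoding length $\operatorname{poly}(d,L)$. Up to sign, each vector in $\Xi_k$ is a product of at most $d$ such matrices with a vector of $\Xi_0$. These vectors may be exponentially large, but their encoding length is polynomial. So each exploration step takes time $\operatorname{poly}(d,L)$. ∎

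**Proof of Theorem 3, part 2.** We use a combination lock, in the manner of Koenig and Simmons (1993). Let $n=d/2-1$. There are states $1,\dots,n+1$, two actions and one-hot features. At each state $i\le n$, an independent uniformly random action leads to $i+1$, and the other action leads to the start state $1$. State $n+1$ is absorbing with reward one, and all other rewards are zero. Every move to state $1$ is strictly suboptimal.

If the learner fails to reach state $n+1$ with positive probability, the expected time of its last mistake is infinite. Otherwise, its first action at each state $i\le n$ is wrong with probability $1/2$. Such a mistake ends a run of $i$ steps that began at state $1$, and these runs are disjoint. So the expected time of the last mistake is at least $\sum_{i\le n}i/2=d(d-2)/16$. Some fixed lock attains this bound. ∎

### C.5 Proofs of the Corollaries

**Proof of Corollary 1.** Add a dummy copy of each action, with the same transitions and reward $-1$. Dummy actions are never optimal. Define
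$$\phi(s,a)=\big(r(s,a),\ \mathbb E\chi(s'),\ 1\big)\in\mathbb Q^{d+2}.$$
Rewards are linear in $\phi$. We claim that for every parameter $(\alpha,u,c)$, the function $V_{(\alpha,u,c)}$ is affine in $\chi$.

- If $\alpha>0$, the dummy actions are dominated. The function is $c$ plus $\alpha$ times the Bellman backup of $\langle u,\chi\rangle/(\alpha\gamma)$, so the claim follows from the hypothesis.
- If $\alpha=0$, take the limit of the previous case.
- If $\alpha<0$, the dummy actions dominate, and $V_{(\alpha,u,c)}=-\alpha+V_{(0,u,c)}$.

Taking expectations over $s'$ gives Definition 1. The argmax oracle is implemented by querying all actions at a state. The proof of Theorem 1 uses bit lengths only within $d+2$ steps of $s_0$, where $\phi$ has encoding length $\operatorname{poly}(d,L)$. So Theorem 1 applies. ∎

**Proof of Corollary 2.** Answer each model query by drawing $\lceil2q^2\log(2dq/\delta)\rceil$ samples and rounding the frequencies to multiples of $1/q$. There are at most $d$ queries, each with at most $q$ successors. By Hoeffding's inequality, each frequency deviates by $1/(2q)$ or more with probability at most $\delta/(dq)$. So all answers are exact with probability at least $1-\delta$. ∎

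### C.6 Proof of Theorem 4

In each part, the two MDPs are indexed by $\sigma\in\{\pm1\}$ and differ only in their rewards. The first action $a\in\{\pm1\}$ selects a branch, and later actions have no effect. We show that $a=-\sigma$ loses at least $H/2$, and that the planner's observations in the two MDPs are within total variation distance $1/3$. Its two error probabilities then sum to at least $2/3$, which proves the claim.

*Part 1.* Let $n=\lfloor H/2\rfloor$. Branch $a$ is a path with states at depths $1,\dots,n$, the last of which is absorbing. The pair $(s_0,a)$ has depth zero. At depth $t$, set
$$\phi=\big(a\gamma^{-t},\ a\mathbf 1\{t=n\}\big),\qquad r=\sigma\phi_2.$$
Then $Q^\pi=\sigma\gamma^nH\phi_1$ for every $\pi$. Since $\gamma^n\ge1/2$, the wrong action loses at least $H$. The first $n$ queries are all at depths below $n$, so they reveal nothing about $\sigma$.

*Part 2.* The pair $(s_0,a)$ and a waiting state on branch $a$ both have feature $(a,a)$. Each leads to the waiting state with probability $\gamma$, and otherwise to an absorbing state with feature $(a,0)$. Let $r=\sigma(\phi_1-\phi_2)$.

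The expected next feature is $\operatorname{diag}(1,\gamma)\phi$, whatever the next action, so Definition 1 holds. We have $Q^\star(s_0,a)=\sigma aH\gamma/(1+\gamma)$, so the wrong action loses at least $2H/3$. The observations do not depend on $\sigma$ until an absorbing state is seen. Within $H/3$ queries, this has probability at most $1/3$.

*Part 3.* Branch $a$ is an infinite path with feature $(a,a\gamma^t)$ at depth $t\ge0$. Rewards take values in $\{\pm1\}$ with mean $\sigma(\phi_1-\phi_2)$. Definition 1 holds and the values at $s_0$ are as in Part 2.

Suppose there are $n\le H^{2/3}/2$ queries. The $i$-th is at depth at most $i-1$, so its mean reward is $\pm m$ with $0\le m\le(i-1)/H\le1/2$. The KL divergence between its two possible laws is $m\log\frac{1+m}{1-m}\le4m^2$. By the chain rule, the total divergence is at most $4n^3/(3H^2)\le1/6$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/12}<1/3$. ∎

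## Appendix D: Supporting Lemmas

**Lemma 6 (Tie-breaking).** *Suppose $\theta$ has encoding length $\ell$ and the features at $s$ have encoding length at most $L$. Let $\eta=2^{-(\ell+3L+3)}$. Then $\psi_\theta(s)$ is the unique feature vector at $s$ maximizing $\langle\theta+(\eta,\dots,\eta^d),\cdot\rangle$.*

**Proof.** Let $\delta$ be a nonzero difference of two features at $s$. Its coordinates have absolute value at most $2^{L+1}$. Every nonzero term of the sequence $\langle\theta,\delta\rangle,\delta_1,\dots,\delta_d$ has absolute value at least $2^{-(\ell+2L)}$. Since $2^{L+1}\sum_{i\ge1}\eta^i<2^{-(\ell+2L)}$, the perturbed inner product with $\delta$ has the sign of the first nonzero term. ∎

A *separation oracle* for a polyhedron $K\subseteq\mathbb R^n$ takes a rational point. It either confirms that the point lies in $K$, or returns a rational linear inequality that holds on $K$ and fails at the point.

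**Lemma 7 (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9 and Lemma 6.2.4).** *There is a deterministic algorithm with the following guarantee. Its input is $n$, $\ell$, a rational objective, and a separation oracle for a polyhedron $K\subseteq\mathbb R^n$ defined by inequalities of encoding length at most $\ell$ each. It returns an exact maximizer over $K$, or correctly reports that $K$ is empty or that the objective is unbounded. If the oracle runs in polynomial time, the total time is polynomial in $n$, $\ell$ and the encoding length of the objective. The polyhedron need not be full-dimensional. For a polytope whose vertices have encoding length at most $\nu$, one may take $\ell=3n^2\nu$.*

**Lemma 8 (Abelian theorem and Hardy–Littlewood Tauberian theorem).** *For a bounded sequence $(r_t)$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t\le\liminf_{\gamma\uparrow1}\,(1-\gamma)\sum_{t\ge0}\gamma^tr_t.$$
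*If $(1-\gamma)\sum_t\gamma^tr_t$ converges as $\gamma\uparrow1$, then the averages converge to the same limit.*
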